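# A short proof of posterior propriety for geostatistical models with informative sampling locations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the theorem of Pati, Reich & Dunson that, in their joint Gaussian process model for spatial outcomes and sampling locations, a flat prior on the informative sampling coefficient $a$ yields a proper posterior. For $n$ distinct locations, and priors that keep the covariance parameters bounded away from zero and infinity, Jensen's inequality and a shift of a Gaussian mean bound the marginal likelihood by a multiple of $(1+a^2)^{-n/2}$. Propriety for $n\ge2$ follows. The argument uses no discretization, allows any proper prior on the error variance, and covers Matérn as well as powered exponential covariances. With bounded covariates the exponent is sharp. We also condense the proof of the accompanying weak consistency theorem, under its original assumptions.

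*Some key words*: Cameron–Martin formula; Cox process; Improper prior; Jensen's inequality; Posterior propriety; Preferential sampling.

## 1. INTRODUCTION

When the sites of a spatial survey are chosen with the outcome in mind, an analysis that treats them as fixed can be biased (Diggle et al., 2010). Pati et al. (2011) proposed a Bayesian correction in which the log intensity of the sites enters the outcome regression with a coefficient $a$. Their principal result, Theorem 2 of their paper, states that two observations suffice to turn a flat prior on $a$ into a proper posterior. The result has been quoted in later work (Ferreira & Gamerman, 2015), but we know of no proof other than the original one.

The obstacle is the normalizing constant of the location density, which depends on the whole path of a Gaussian process. Pati et al. (2011) replace the process by a grid approximation, and appeal to a convergence theorem of Benes et al. (2003) to return to the continuous model. They then complete a square in the latent vector, and control the remaining terms with a matrix lemma, a determinant inequality and Minkowski's inequality. Their argument treats powered exponential covariances and requires a finite prior mean for the error standard deviation. They conjecture a similar result for Matérn covariances.

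Our proof has three steps. By Jensen's inequality, the likelihood of the locations is at most the exponential of a Gaussian variable. Weighting by such an exponential changes means but leaves covariances unchanged. What remains is an $n$-variate normal density with covariance at least a multiple of $(1+a^2)I_n$, and we bound it by its value at the mode. This removes the moment condition, and settles the Matérn case for hyperpriors with compact support in $(0,\infty)$.

The ingredients are classical. The second step is a finite-dimensional form of the formula of Cameron & Martin (1944). The closest use that we know is by Coeurjolly et al. (2017), who apply it to the Palm distributions and likelihood of log Gaussian Cox processes. The third step is the usual marginalization of a latent factor under a flat prior on its loading; see Ma & Liu (2022). Our contribution is to observe that Jensen's inequality reduces the propriety problem to these two calculations.

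For completeness we also treat the weak consistency theorem of Pati et al. (2011). There we keep their route through Schwartz (1965) and only shorten the verification. Theorems 1 and 2 below correspond to the theorems so numbered in the 2010 manuscript of their paper. All proofs are collected in the Appendix.

## 2. INFORMATIVE SAMPLING MODEL

Let $\mathcal D=[0,1]^2$. Given the parameters, the pairs $(y_i,s_i)$ are independent, with

$$
y_i\mid s_i\sim N\{\mu(s_i),\sigma^2\},\qquad p(s_i)=\frac{\exp\{\xi(s_i)\}}{\int_{\mathcal D}\exp\{\xi(s)\}\,ds}\qquad(i=1,\ldots,n),\tag{1}
$$

where

$$
\mu=\eta+a\xi,\qquad \xi(s)=x(s)^{\mathrm T}\beta_\xi+\xi_r(s),\qquad \eta(s)=x(s)^{\mathrm T}\beta_\eta+\eta_r(s).\tag{2}
$$

The covariate function $x$ is measurable, and the integral in (1) is almost surely finite, as the model requires. The vectors $\beta_\xi$ and $\beta_\eta$ have normal priors, which are nonsingular except that the intercept in $\beta_\xi$ may be fixed at zero.

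The residuals $\xi_r$ and $\eta_r$ are centred Gaussian processes with continuous paths and variances $\tau_\xi^2$ and $\tau_\eta^2$. Their correlation at distance $h$ is either powered exponential or Matérn,

$$
\exp(-2^{1/2}h^\kappa/\rho)\qquad\text{or}\qquad\frac{2^{1-\nu}}{\Gamma(\nu)}\left(\frac{2\nu^{1/2}h}{\rho}\right)^{\nu}\mathcal K_\nu\left(\frac{2\nu^{1/2}h}{\rho}\right).\tag{3}
$$

Here $0<\kappa\le2$ is fixed, $\mathcal K_\nu$ is a modified Bessel function, and each process has its own $\rho$ and $\nu$. The quantities $a,\sigma,\beta_\xi,\beta_\eta$ and the covariance parameters are independent a priori. Given these, $\xi_r$ and $\eta_r$ are independent. Only the prior on $a$ may be improper.

## 3. THEORETICAL PROPERTIES

### 3·1. *Weak posterior consistency*

Write $f$ for the joint density of one pair $(y_i,s_i)$. A subscript zero marks true values, and the true residuals are continuous. We use the two assumptions of Pati et al. (2011).

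**ASSUMPTION 1.** *The marginal priors of $\xi_r$ and $\eta_r$ give positive probability to every supremum norm ball in the space of continuous functions on $\mathcal D$.*

**ASSUMPTION 2.** *The function $x$ is bounded on $\mathcal D$.*

**THEOREM 1.** *Let Assumptions 1–2 hold, let $\sigma^2$ have an inverse gamma prior, and let $a$ have any proper prior. Then the posterior probability of each weak neighbourhood of $f_0$ tends to one almost surely.*

Like the original proof, Theorem 1 concerns the density $f$. It cannot give consistency for $a$ at every true value, because replacing $(a,\eta)$ by $(a+t,\eta-t\xi)$ leaves $f$ unchanged.

### 3·2. *Posterior propriety of $a$*

Fix the data. For a function $g$ on $\mathcal D$, put $g^n=\{g(s_1),\ldots,g(s_n)\}^{\mathrm T}$. Let $\varphi(\cdot\,;V)$ be the $N(0,V)$ density on $\mathbb R^n$, and let $W(\xi)=\prod_{i=1}^np(s_i)$. The marginal likelihood of $a$ is

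$$
m(a)=E\{W(\xi)\,\varphi(y-\mu^n;\sigma^2I_n)\},\tag{4}
$$

where the expectation is over the prior of all unknowns other than $a$. The integrand is positive, so $m(a)>0$. Under the flat prior, the marginal posterior of $a$ and the joint posterior are therefore proper exactly when $\int m(a)\,da<\infty$.

**ASSUMPTION 3.** *The locations $s_1,\ldots,s_n$ are distinct, and the prior of each covariance parameter is supported on a compact subset of $(0,\infty)$.*

This makes explicit the setting of Pati et al. (2011). The locations are distinct with probability one, and their proof places them in separate grid cells. They give the ranges discrete uniform priors, and call the priors on $\tau_\xi$ and $\tau_\eta$ bounded. Their proof uses this to treat the covariance parameters as constants, which calls for bounds on both sides. Proposition 2 shows that the theorem is false if only upper bounds are imposed.

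Assumption 3 gives a constant $\lambda\in(0,1]$ such that, with prior probability one,

$$
\text{the correlation matrices of }\xi_r^n\text{ and }\eta_r^n\text{ have all eigenvalues at least }\lambda.\tag{5}
$$

Indeed, both families in (3) have spectral densities, so their correlation matrices at distinct sites are positive definite (Schoenberg, 1938; Stein, 1999). The smallest eigenvalue is continuous in the parameters, and hence has a positive minimum on a compact set.

**THEOREM 2.** *Under Assumption 3, and for any proper prior on $\sigma^2$, there is a constant $C$, not depending on $y$, such that*

$$
m(a)\le C(1+a^2)^{-n/2}\qquad(a\in\mathbb R).
$$

*In particular, the flat prior on $a$ yields a proper posterior whenever $n\ge2$.*

Theorem 2 contains the original statement, which in addition assumes $E(\sigma)<\infty$, powered exponential covariances and discrete priors on the ranges. The next two results describe its limits and are not needed for its proof.

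**PROPOSITION 1.** *Under Assumptions 2–3, $\liminf_{|a|\to\infty}|a|^nm(a)>0$. Hence, under the flat prior, the posterior is improper for $n=1$, and for $n\ge2$ and $k>0$ the posterior mean of $|a|^k$ is finite if and only if $k<n-1$.*

**PROPOSITION 2.** *Let $n\ge2$, and let Assumption 3 hold except that $\tau_\xi$ has an arbitrary prior on a bounded interval $(0,T]$. The flat prior on $a$ yields a proper posterior if $E(\tau_\xi^{-1})<\infty$. When $x\equiv1$ and $\beta_\xi=0$, this condition is also necessary.*

Thus in the model without spatial covariates, a uniform prior for $\tau_\xi$ on $(0,1)$ gives an improper posterior however large the sample.

## 4. DISCUSSION

The proof of Theorem 2 never needs the value of the shift in the mean, because the maximum of a normal density does not depend on its mean. This is why the regression terms, the observed outcomes and the dependence between outcomes and locations require no separate estimates.

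The form of the correlations enters only through (5), so other families with continuous paths can be handled in the same way. The proof also shows, through (A6), that the lower bound on $\tau_\eta$ can be dropped when $E(\sigma^{1-n})<\infty$, as holds for an inverse gamma prior. We have not treated flat priors on the regression coefficients or a spatially varying coefficient $a(s)$.

## APPENDIX

### *Proof of Theorem 1*

We use the theorem of Schwartz (1965), in the form given by Ghosh & Ramamoorthi (2003, Theorem 4.4.2). For independent observations from $f_0$, if the prior gives positive probability to $\{f:\int f_0\log(f_0/f)<\epsilon\}$ for every $\epsilon>0$, then the posterior probability of each weak neighbourhood of $f_0$ tends to one almost surely.

For $\delta>0$, let

$$
B_\delta=\{\|\xi-\xi_0\|_\infty\le\delta,\ \ \|\mu-\mu_0\|_\infty\le\delta,\ \ \sigma_0\le\sigma\le e^\delta\sigma_0\}.
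$$

Fix $a$ and put $\eta_a=\eta_0+(a_0-a)\xi_0$, so that $\mu-\mu_0=(\eta-\eta_a)+a(\xi-\xi_0)$. Both $\xi_0$ and $\eta_a$ are regression terms plus continuous functions. By Assumptions 1–2, the independent priors of $\xi$ and $\eta$ charge every supremum norm ball around $\xi_0$ and $\eta_a$, respectively. Hence $B_\delta$ has positive prior probability given each $a$, and so unconditionally.

On $B_\delta$ we have $p_0/p\le e^{2\delta}$, a bound familiar from logistic Gaussian process priors (Tokdar & Ghosh, 2007). Therefore

$$
\int f_0\log\frac{f_0}{f}=\int_{\mathcal D}p_0\left\{\log\frac{p_0}{p}+\log\frac{\sigma}{\sigma_0}+\frac{\sigma_0^2+(\mu-\mu_0)^2}{2\sigma^2}-\frac12\right\}ds\le3\delta+\frac{\delta^2}{2\sigma_0^2},
$$

which is less than $\epsilon$ for small $\delta$. □

### *Proof of Theorem 2*

Fix $a$. Let $\theta$ consist of $\sigma$ and the covariance parameters, and let a subscript $\theta$ denote conditioning on it. Given $\theta$, the processes $\xi$ and $\eta$ are independent and Gaussian.

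*Step 1.* Choose a set $A\subset\mathcal D$ of area $|A|>0$ on which $x$ is bounded; for bounded covariates take $A=\mathcal D$. Let $\bar\xi$ be the average of $\xi$ over $A$. Jensen's inequality gives $\int_{\mathcal D}e^{\xi(s)}ds\ge|A|e^{\bar\xi}$, so

$$
W(\xi)\le e^L,\qquad L=\sum_{i=1}^n\{\xi(s_i)-\bar\xi-\log|A|\}.\tag{A1}
$$

The average of the continuous process $\xi_r$ is a limit of finite linear combinations of its values, so $(\mu^n,L)$ is jointly Gaussian given $\theta$. The mean of $L$ does not depend on $\theta$, and its variance is at most a constant, contributed by $\beta_\xi$, plus $4n^2\tau_\xi^2$. As $\tau_\xi$ is bounded above, $E_\theta(e^L)\le C_1$ for a constant $C_1$ free of $\theta$, $a$ and $y$.

*Step 2.* Put $c=\mathrm{cov}_\theta(\mu^n,L)$. The formula for the normal moment generating function gives

$$
E_\theta\{\exp(L+t^{\mathrm T}\mu^n)\}=E_\theta(e^L)\,E_\theta[\exp\{t^{\mathrm T}(\mu^n+c)\}]\qquad(t\in\mathbb R^n).\tag{A2}
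$$

Thus weighting by $e^L/E_\theta(e^L)$ turns the law of $\mu^n$ into that of $\mu^n+c$. By (A1) and the convolution formula for normal densities,

$$
\begin{aligned}
E_\theta\{W(\xi)\varphi(y-\mu^n;\sigma^2I_n)\}&\le C_1E_\theta\{\varphi(y-c-\mu^n;\sigma^2I_n)\}\\
&=C_1\varphi\{y-c-E_\theta(\mu^n);V\},
\end{aligned}\tag{A3}
$$

where $V=\sigma^2I_n+\mathrm{var}_\theta(\eta^n)+a^2\mathrm{var}_\theta(\xi^n)$.

*Step 3.* The regression terms add nonnegative definite matrices to $V$, so by (5) every eigenvalue of $V$ is at least $\lambda(\sigma^2+\tau_\eta^2+a^2\tau_\xi^2)$. Hence

$$
\varphi(\cdot\,;V)\le\det(2\pi V)^{-1/2}\le\{2\pi\lambda(\sigma^2+\tau_\eta^2+a^2\tau_\xi^2)\}^{-n/2}.\tag{A4}
$$

Averaging (A3) over $\theta$ gives

$$
m(a)\le C_1(2\pi\lambda)^{-n/2}E\{(\sigma^2+\tau_\eta^2+a^2\tau_\xi^2)^{-n/2}\}.\tag{A5}
$$

Since $\tau_\eta$ and $\tau_\xi$ are bounded away from zero, the right-hand side is at most $C(1+a^2)^{-n/2}$, which is integrable for $n\ge2$. □

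### *Proof of Proposition 1*

Given $\theta$, the vector $\xi^n$ has a positive continuous density $q$. Gaussian regression on $\xi^n$ gives $\xi=R+w^{\mathrm T}\xi^n$, where $w(s)=\mathrm{var}_\theta(\xi^n)^{-1}\mathrm{cov}_\theta\{\xi^n,\xi(s)\}$ and $R$ is independent of $\xi^n$. By Assumption 2, both $w$ and the paths of $R$ are bounded. For $a\ne0$, the substitution $u=a\xi^n$ in (4) gives

$$
|a|^nm(a)=E\int_{\mathbb R^n}W(R+w^{\mathrm T}u/a)\,q(u/a)\,\varphi(y-\eta^n-u;\sigma^2I_n)\,du.
$$

As $|a|\to\infty$, the product of the first two factors tends to $W(R)q(0)$, because $W$ is continuous in the supremum norm. The last factor does not involve $a$ and integrates to one. By Fatou's lemma, the lower limit is at least $E\{W(R)q(0)\}>0$. The remaining claims follow from this and Theorem 2. □

### *Proof of Proposition 2*

The derivation of (A5) used neither a lower bound on $\tau_\xi$ nor any bound on $\tau_\eta$. Integrating (A5) over $a$ gives, for $n\ge2$ and a constant $C_2$,

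$$
\int m(a)\,da\le C_2E\{\tau_\xi^{-1}(\sigma^2+\tau_\eta^2)^{-(n-1)/2}\}.\tag{A6}
$$

Since $\tau_\eta$ is bounded away from zero, this proves sufficiency.

If $x\equiv1$ and $\beta_\xi=0$, then $\xi=\tau_\xi Z$ for a continuous process $Z$, with $(Z,\eta,\sigma)$ independent of $\tau_\xi$. Moreover $W(\xi)\ge\exp(-2nT\|Z\|_\infty)$. Tonelli's theorem and the substitution $b=a\tau_\xi$ give

$$
\int m(a)\,da\ge E(\tau_\xi^{-1})\,E\left\{\exp(-2nT\|Z\|_\infty)\int_{\mathbb R}\varphi(y-\eta^n-bZ^n;\sigma^2I_n)\,db\right\}.
$$

The second expectation is positive, so propriety forces $E(\tau_\xi^{-1})<\infty$. □

## REFERENCES

BENES, V., BODLÁK, K., MØLLER, J. & WAAGEPETERSEN, R. P. (2003). Bayesian analysis of log Gaussian Cox process models for disease mapping. In *The ISI International Conference on Environmental Statistics and Health*, Santiago de Compostela.

CAMERON, R. H. & MARTIN, W. T. (1944). Transformations of Wiener integrals under translations. *Annals of Mathematics* **45**, 386–396.

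COEURJOLLY, J.-F., MØLLER, J. & WAAGEPETERSEN, R. (2017). Palm distributions for log Gaussian Cox processes. *Scandinavian Journal of Statistics* **44**, 192–203.

DIGGLE, P. J., MENEZES, R. & SU, T. (2010). Geostatistical inference under preferential sampling (with discussion). *Journal of the Royal Statistical Society, Series C* **59**, 191–232.

FERREIRA, G. S. & GAMERMAN, D. (2015). Optimal design in geostatistics under preferential sampling. *Bayesian Analysis* **10**, 711–735.

GHOSH, J. K. & RAMAMOORTHI, R. V. (2003). *Bayesian Nonparametrics*. New York: Springer.

MA, Y. & LIU, J. S. (2022). On posterior consistency of Bayesian factor models in high dimensions. *Bayesian Analysis* **17**, 901–929.

PATI, D., REICH, B. J. & DUNSON, D. B. (2011). Bayesian geostatistical modelling with informative sampling locations. *Biometrika* **98**, 35–48.

SCHOENBERG, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society* **44**, 522–536.

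SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.

STEIN, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. New York: Springer.

TOKDAR, S. T. & GHOSH, J. K. (2007). Posterior consistency of logistic Gaussian process priors in density estimation. *Journal of Statistical Planning and Inference* **137**, 34–42.
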